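# Exact Limits of Subspace-based Representations for Nonlinear Meta-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subspace shared by many nonlinear tasks can be learned by the method of moments. This work determines exactly how much better any method can do. We consider $k$ tasks with $N$ samples each that share an $r$-dimensional subspace of $\mathbb R^d$, where $N$ is fixed and $1\ll r\ll d$. Each task applies its own Gaussian layer, followed by an arbitrary nonlinearity. We prove that the best possible subspace correlation is asymptotically $(1-dr^2/(k\mathcal J))_+$, for an explicit Fisher information $\mathcal J$. A reweighted moment estimator attains this curve, and freezing its subspace is optimal among all few-shot learners with $o(d)$ samples. The estimator of Gulluk, Sun, Oymak and Fazel needs exactly $8(N-1)/N$ times the optimal number of tasks for logistic classification, and $\Omega(L^6/N)$ times for wide ReLU networks of depth $L$. For logistic tasks we also find the exact recovery threshold at every fixed $r$.

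## 1. Introduction

Meta-learning uses earlier tasks to build a representation on which a new task can be learned from few samples. For linear regression, moment estimators provably recover a subspace shared by the tasks [2, 3, 4]. Gulluk, Sun, Oymak and Fazel [1] extended the estimator of [2] to nonlinear tasks. When the tasks are spread evenly over the subspace, their guarantee asks for $k\gtrsim dr^2/N$ tasks, up to logarithms. Their synthetic experiments plot subspace correlation for two task families: generalized linear models (GLMs) and ReLU networks with independent Gaussian weights.

Later work sharpened the rates. Niu et al. [5] give nearly matching bounds for linear tasks and extend the upper bound to some nonlinear ones. Even and Massoulié [6] treat convex losses. The closest result is due to Cai, Chakraborty and Kpotufe [7]. For GLMs with $N\gtrsim r$, they find the minimax rate up to constants in classification and up to logarithms in regression. These results do not identify the best correlation curve, and their lower bounds do not address multilayer networks.

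Exact asymptotics are known in related models. For a single task and fixed $r$, the thresholds of spectral and message passing methods are computed in [8, 9, 10, 11]. For fixed $r$, a task with $N$ samples is a sequence multi-index model [12], where the optimal error is described by a variational problem and need not be reached by message passing. Related models with $r$ proportional to $d$ are studied by statistical physics methods in [13]. This leaves the following question.

*By exactly how much can any meta-learner improve on a subspace found by the method of moments?*

We answer it for a model that includes both task families of [1], and make the following contributions.

• **The optimal correlation curve:** We prove an information-theoretic lower bound that is exact at every accuracy level, for every nonlinearity with $\mathcal J>0$. It covers representations of any dimension $o(d)$. A moment estimator with suitable weights attains it.

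• **Optimality of subspaces for few-shot learning:** No learner with $o(d)$ new samples asymptotically beats least squares on that frozen subspace. This includes fine-tuning.

• **The room for improvement in [1]:** We compute the exact curve of their estimator. Its loss is a constant factor for linear and logistic tasks, and grows at least as the sixth power of depth for wide ReLU networks.

Several ideas are borrowed. The limiting curve is that of the spiked Wigner model, whose growing-rank version is studied in [14]. That a weak channel acts only through its Fisher information appears in [15]. Our lower bound adapts the area argument from coding theory, used for matrix estimation in [16]. The fixed-rank bound uses the conditional second moment method [17].

## 2. Problem Formulation

As in [1], there is a meta-training phase and a few-shot phase. The representation is $W\in\mathbb R^{r\times d}$ with $WW^\top=I$, and $P=W^\top W$. Upper bounds hold for every $W$. Lower bounds are for uniformly random $W$, so they also hold in the minimax sense.

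**Definition 2.1. Meta-training data.** The $k$ tasks are i.i.d. given $W$. Task $j$ has inputs $X_j\in\mathbb R^{N\times d}$ with i.i.d. $\mathcal N(0,1)$ entries, and an independent hidden layer $\Theta_j\in\mathbb R^{m\times r}$ with i.i.d. $\mathcal N(0,1/r)$ entries. Its labels $y_j\in\mathbb R^N$ follow an arbitrary fixed conditional law given
$$H_j=X_jW^\top\Theta_j^\top\in\mathbb R^{N\times m}.$$
The learner sees $D_k=(X_j,y_j)_{j\le k}$.

The main special case is the following.

**Definition 2.2. Random heads.** Each task independently draws a Lipschitz function $F:\mathbb R^m\to\mathbb R$, with $E[F(0)^2+\mathrm{Lip}(F)^2]<\infty$. Put $f(x)=F(\Theta Wx)$. The labels are conditionally independent and are either $f(x)+\mathcal N(0,\sigma^2)$ with $\sigma>0$, or Bernoulli with mean $f(x)$. For independent $g,g'\sim\mathcal N(0,I_m)$, define
$$\kappa(t)=E\big[F(g)\,F(tg+\sqrt{1-t^2}\,g')\big].$$

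**Definition 2.3. Task information.** Let $E_0$ denote expectation when $H$ has i.i.d. $\mathcal N(0,1)$ entries and $y$ is drawn given $H$. Set
$$\Gamma(y)=E_0[HH^\top\mid y]-mI_N,\qquad \mathcal J=E_0\|\Gamma(y)\|_F^2 .$$

**Definition 2.4. Weighted moment estimator.** Let $T(y)$ be a symmetric $N\times N$ matrix that, under $E_0$, has all moments finite and is not almost surely zero. Put $T_j=T(y_j)\mathbf 1\{\|T(y_j)\|_F\le\sqrt r\}$ and
$$\hat M_T=\sum_{j=1}^kX_j^\top T_jX_j,\qquad \mathcal J_T=\frac{(E_0\langle T,\Gamma\rangle)_+^2}{E_0\|T\|_F^2}.$$

By Cauchy–Schwarz, $\mathcal J_T\le\mathcal J$, with equality for $T=\Gamma$.

Up to scaling, the estimator of [1] uses the *split weights*: $T_{ii'}=y_iy_{i'}$ when samples $i,i'$ lie in different halves of the task, and $T_{ii'}=0$ otherwise. The truncation is eventually inactive for bounded labels. In the regression examples of Section 4, it is inactive with high probability if $r$ grows as any positive power of $d$.

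**Subspace estimation.** The *subspace correlation* of a projector $\hat P$ is $\rho(\hat P)=\operatorname{tr}(P\hat P)/r$. This is the metric of [1, Section 4], read with Frobenius norms.

> **Algorithm 1. Meta-training and few-shot learning with weights $T$**
> 1. Let $\hat U$ hold the top $r$ eigenvectors of $\hat M_T$, and set $\hat P_T=\hat U\hat U^\top$.
> 2. Fit the new task by least squares over a class of functions of $\hat U^\top x$.

**Assumption 1.** $N$, $m$ and the label law are fixed, with $\mathcal J>0$. As $d\to\infty$, we have $r\to\infty$, $r/d\to0$ and $k/(dr^2)\to\alpha\in(0,\infty)$.

## 3. Main Results

Theorem 3.1 gives the performance of each moment estimator, and Theorem 3.2 shows that the best of them cannot be beaten. Theorem 3.3 treats fixed $r$, and Theorem 3.4 treats the few-shot phase. Proofs are in the appendix. Throughout,
$$q(s)=(1-1/s)_+,\qquad q(0)=0 .$$

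### 3.1. Results on Meta-training

**Theorem 3.1 (Moment estimators).** Under Assumption 1, $\rho(\hat P_T)\to q(\alpha\mathcal J_T)$ in probability.

**Theorem 3.2 (Lower bound).** Under Assumption 1, let $\hat P$ be any projector of rank at most $R=o(d)$ computed from $D_k$. The estimator may be randomized and may know the label law. Then
$$\rho(\hat P)\le q(\alpha\mathcal J)+o_P(1).$$

In words, for each fixed $\epsilon\in(0,1)$, reaching correlation $1-\epsilon$ takes
$$k=(1+o(1))\,\frac{dr^2}{\epsilon\,\mathcal J}$$
tasks, and one eigendecomposition suffices. Weights $T$ multiply this number by $\mathcal J/\mathcal J_T$, whatever the value of $\epsilon$. Enlarging the representation to any dimension $o(d)$ gains nothing.

For logistic tasks, Section 4 shows that $\mathcal J=N(N-1)c^4$, where $c$ is the correlation between the $\pm1$ label and the preactivation. The resulting threshold remains exact when $r$ is fixed, even if $N$ is much larger than $r$.

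**Theorem 3.3 (Fixed rank).** Fix $r\ge1$ and $N\ge2$. Let the inputs be standard Gaussian, and let task $j$ have labels $\bar y=\operatorname{sign}(\theta_j^\top Wx+\xi)$, with $\theta_j$ i.i.d. uniform on the unit sphere. The noise $\xi$ is i.i.d. from a scale mixture of centered Gaussians, which includes logistic noise [18], Gaussian noise and no noise. Put $c=E[\bar y\,\theta^\top Wx]$ and $\eta=c^2/r$, and suppose $kN(N-1)\eta^2/d\to s\in(0,\infty)$.

(a) If $s<1$, every rank-$r$ estimator has $\rho\to0$ in probability.

(b) If $s>1$, let $T=\bar y\bar y^\top-(1+(N-1)\eta/s)I$. The top $r$ eigenvectors of $\sum_jX_j^\top T(\bar y_j)X_j$ satisfy
$$\rho\to\frac{s-1}{s+(N-2)\eta}\quad\text{in probability}.$$

At fixed $r$ we claim optimality of the threshold only, not of the curve above it.

### 3.2. Results on Few-shot Learning

**Theorem 3.4.** Let Assumption 1 hold with the heads of Definition 2.2. Draw a new task $f^*$ from the same law, together with $n$ samples.

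(a) If $n=o(d)$, every predictor $\hat f$ computed from $D_k$ and the new samples satisfies
$$E(\hat f(x)-f^*(x))^2\ge\kappa(1)-\kappa\big(q(\alpha\mathcal J)\big)-o(1).$$

(b) If $n/r\to\infty$, Algorithm 1 with a suitable finite function class satisfies
$$E(\hat f(x)-f^*(x))^2\to\kappa(1)-\kappa\big(q(\alpha\mathcal J_T)\big).$$

The predictor in (a) need not use a subspace and may revisit all the meta-training data. For $r\ll n\ll d$ and $T=\Gamma$, the two parts match. The two-phase design of [1] therefore loses nothing in this regime, and all the room for improvement lies in its weights.

## 4. Examples

We evaluate the constants analytically, so no simulations are involved. Let $N$ be even and $v=1+\sigma^2$. If $h_1,h_2$ are the first two rows of $H$, then $E_0[y_1y_2\Gamma_{12}]=E_0[y_1y_2\langle h_1,h_2\rangle]=\kappa'(0)$. The split weights use $N^2/2$ entries, so
$$\mathcal J_{\rm split}=\frac{N^2\kappa'(0)^2}{2E_0[y_1^2y_2^2]}.\tag{4.1}$$

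**Linear regression.** Let $m=1$ and $F(h)=h$. Gaussian conditioning gives $\Gamma=(yy^\top-vI)/v^2$, so $\mathcal J=N(N+1)/v^2$. By (4.1), $\mathcal J/\mathcal J_{\rm split}=2(N+1)/N$.

**Binary classification.** Let $m=1$, and let $F$ be a fixed link with $F(-h)=1-F(h)$, such as the logistic link. Put $\bar y=2y-1$ and $c=E_0[\bar y_1h_1]\neq0$. Then $E_0[h_i\mid y]=c\bar y_i$ and $E_0[h_i^2\mid y]=1$. Hence
$$\Gamma=c^2(\bar y\bar y^\top-I),\qquad\mathcal J=N(N-1)c^4.$$
These are the all-pairs weights that [4] proposed for linear regression, and they require no knowledge of the link. With the $\{0,1\}$ labels of [1], we have $\kappa'(0)=c^2/4$ and $E_0[y_1^2y_2^2]=1/4$. Therefore
$$\mathcal J/\mathcal J_{\rm split}=8(N-1)/N .$$
A factor of $4$ comes from not centering the labels, and the rest from splitting the samples.

**Neural networks.** Let $F$ have $L$ ReLU layers of width $m$, the first acting on $h$, and a linear output. All its weights are i.i.d. $\mathcal N(0,2/m)$, and the labels have Gaussian noise. Up to scaling, [1] uses $L=2$ and $m=20$.

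Each layer multiplies the conditional variance by an independent copy of $\frac2m\sum_a(g_a)_+^2$. Thus $E_0F^2=1$ and $E_0F^4=3(1+5/m)^L$. For $T=\operatorname{diag}(y_i^2-v)$,
$$E_0\langle T,\Gamma\rangle=N\,E_0[y_1^2(\|h_1\|^2-m)]=2N,$$
and $E_0\|T\|_F^2\to2Nv^2$ as $m\to\infty$. So $\liminf_m\mathcal J\ge 2N/v^2$ at every depth.

The split weights behave differently. By the law of large numbers and the fourth moment bound, $\kappa$ converges as $m\to\infty$ to the $L$-fold iterate of the arc-cosine map [19],
$$\cos\omega\mapsto\big(\sin\omega+(\pi-\omega)\cos\omega\big)/\pi.$$
These kernels are power series with nonnegative coefficients summing to one, so $\kappa'(0)$ also converges. Its limit is $\prod_{l<L}(1-\omega_l/\pi)$, where $\omega_l$ are the iterated angles starting from $\omega_0=\pi/2$.

Taylor expansion gives $\omega_{l+1}=\omega_l(1-\omega_l/(3\pi)+O(\omega_l^2))$, so $\omega_l\sim3\pi/l$ (see also [20]). It also gives $1-\omega_l/\pi=(\omega_{l+1}/\omega_l)^3(1+O(l^{-2}))$, so the product has order $L^{-3}$. Jensen's inequality over $F$ gives $E_0[y_1^2y_2^2]\ge v^2$. By (4.1),
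$$\liminf_{m\to\infty}\ \mathcal J/\mathcal J_{\rm split}\ \ge\ c_0L^6/N$$
for an absolute constant $c_0>0$. A deep network nearly forgets the direction of $Wx$ but retains its length. The length is visible in the diagonal entries that splitting discards.

## Appendix

Limits of random quantities are in probability, $\|\cdot\|$ is the operator norm, and $\mathrm{MI}$ is mutual information. Constants may depend on $N$, $m$, $\alpha$, $T$ and the label law.

### A. Estimates for one task

Write $G=XPX^\top/r=I+\Delta$. Given $X$ and $W$, the columns of $H$ are i.i.d. $\mathcal N(0,G)$. Let $p_\Delta$ be the resulting law of $y$.

The matrix $rG$ is Wishart with $r$ degrees of freedom. Hence $E\|\Delta\|_F^l=O(r^{-l/2})$, and $\Pr(\|\Delta\|_F>\delta)=e^{-\Omega(r)}$ for fixed $\delta>0$. For symmetric $A,B,B'$,
$$\operatorname{Cov}\big(\langle B,XAX^\top\rangle,\langle B',XAX^\top\rangle\big)=2\|A\|_F^2\langle B,B'\rangle.\tag{A.1}$$

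The density of $H$ relative to the standard Gaussian is $\det(G)^{-m/2}\exp(\frac12\langle I-G^{-1},HH^\top\rangle)$. Its gradient at $\Delta=0$ is $\frac12(HH^\top-mI)$. Fix a small $\delta>0$. For $\|\Delta\|_F\le\delta$, this density, its reciprocal and its first two derivatives are bounded by $C(1+\|H\|_F^4)e^{\|H\|_F^2/32}$, which lies in $L^8$. By conditioning on $y$ and Jensen's inequality, $\ell_\Delta=dp_\Delta/dp_0$ satisfies
$$\big\|\ell_\Delta-1-\tfrac12\langle\Gamma,\Delta\rangle\big\|_{L^8(p_0)}\le C\|\Delta\|_F^2,\qquad\|1/\ell_\Delta\|_{L^8(p_0)}\le C.\tag{A.2}$$

**Lemma A.1.** Let $\mathcal F$ be independent of a further task $(X,y)$ given $W$. Let a rank-$r$ projector $\hat P$ and a number $a\in[0,1]$ be functions of $\mathcal F$. Then
$$\mathrm{MI}(W;X,y\mid\mathcal F)\le\frac{\mathcal J}{4r}\,E\big[1-2a\rho(\hat P)+a^2\big]+Cr^{-3/2}.$$

*Proof.* Put $\Delta'=a(X\hat PX^\top/r-I)$, replaced by $0$ if its Frobenius norm exceeds $\delta$. Since $\Delta'$ is a function of $(\mathcal F,X)$, the mutual information is at most $E\,\mathrm{KL}(p_\Delta\|p_{\Delta'})$.

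Suppose first that $\|\Delta\|_F\le\delta$ and no replacement occurs. Write $\ell,\ell'$ for the two densities. The inequality $(1+x)\log(1+x)-x\le(x^2+|x|^3)/2$ for $x\ge-1$ gives
$$\mathrm{KL}\le\tfrac12E_0\frac{(\ell-\ell')^2}{\ell'}+\tfrac12E_0\frac{|\ell-\ell'|^3}{\ell'^2}\le\tfrac18E_0\langle\Gamma,\Delta-\Delta'\rangle^2+C(\|\Delta\|_F+\|\Delta'\|_F)^3 .$$
The second step uses (A.2) and Hölder's inequality. By (A.1) with $A=(P-a\hat P)/r$, this case contributes at most $\frac{\mathcal J}{4r^2}E\|P-a\hat P\|_F^2+Cr^{-3/2}$, which is the claimed bound.

The remaining case has probability $e^{-\Omega(r)}$. Data processing from $H$ to $y$ gives $\mathrm{KL}\le C(1+\operatorname{tr}G+|\log\det G|)$. This has bounded second moment, because $\det G$ is a product of independent variables $\chi^2_{r-i+1}/r$ with $i\le N$. Cauchy–Schwarz finishes the proof. ∎

**Lemma A.2.** Under the true law, each moment of $\|T_1\|_F$ is bounded, $E\|T_1\|_F^2\to E_0\|T\|_F^2$, and $r\,E\langle T_1,\Delta\rangle\to E_0\langle T,\Gamma\rangle$.

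*Proof.* Since $\|T_1\|_F\le\sqrt r$, the event $\|\Delta\|_F>\delta$ contributes $e^{-\Omega(r)}$ to each quantity. The first two claims then follow from (A.2) and Cauchy–Schwarz. For the third, (A.2), $E\Delta=0$ and (A.1) give
$$E\langle T_1,\Delta\rangle=\tfrac12E_\Delta E_0[\langle\Gamma,\Delta\rangle\langle T_1,\Delta\rangle]+O(r^{-3/2})=\tfrac1rE_0\langle T_1,\Gamma\rangle+O(r^{-3/2}).$$
Dominated convergence removes the truncation. ∎

### B. Proof of Theorem 3.1

**Lemma B.1.** Let $M=\begin{pmatrix}A&C^\top\\C&B\end{pmatrix}$ be symmetric, with $A$ of size $r\times r$ and $\lambda_{\max}(B)\le b+o_P(1)$. Suppose that for each $\lambda>b$,
$$\Psi(\lambda):=A+C^\top(\lambda-B)^{-1}C\quad\text{satisfies}\quad\|\Psi(\lambda)-\psi(\lambda)I\|\to0,$$
where $\psi$ is $C^1$ and $\psi(\lambda_*)=\lambda_*$ for some $\lambda_*>b$. Then the top $r$ eigenvectors of $M$ have correlation tending to $1/(1-\psi'(\lambda_*))$ with the first $r$ coordinates.

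*Proof.* For $\lambda>\lambda_{\max}(B)$, the Schur complement shows that $M$ and $\Psi(\lambda)$ have equally many eigenvalues above $\lambda$. Since $\psi(\lambda)-\lambda$ is strictly decreasing, the top $r$ eigenvalues of $M$ all tend to $\lambda_*$.

A unit eigenvector $(w,w')$ with such an eigenvalue $\lambda$ has $w'=(\lambda-B)^{-1}Cw$. Hence $1=w^\top(I-\Psi'(\lambda))w$. Every quadratic form of $\Psi$ is convex in $\lambda$, so its derivative lies between difference quotients at fixed points on either side of $\lambda_*$. Thus $\|\Psi'(\lambda)-\psi'(\lambda_*)I\|\to0$, uniformly over these eigenvalues. ∎

**Lemma B.2.** Let $\Xi\in\mathbb R^{n'\times p}$, $g\in\mathbb R^{n'}$ and $h\in\mathbb R^p$ be independent and standard Gaussian. Let $\mathbb T$ be a fixed symmetric matrix with eigenvalues $t_i$. For $u>\max(0,\max_it_i)$ and any $x$,
$$\Pr\big(\lambda_{\max}(\Xi^\top\mathbb T\Xi)\ge x\big)\le2\Pr\Big(u\|h\|^2+\sum_i\frac{ut_i}{u-t_i}g_i^2\ge x\Big).$$

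*Proof.* For a closed set $\mathcal C$, Gordon's comparison [21] gives
$$\Pr(\Xi w\in\mathcal C\text{ for some unit }w)\le2\Pr(\operatorname{dist}(g,\mathcal C)\le\|h\|).$$
Here the comparison is applied to $z^\top(\Xi w-e)$, minimized over unit $w$ and $e\in\mathcal C$ and maximized over unit $z$. Diagonalize $\mathbb T$ and take $\mathcal C=\{e:\sum t_ie_i^2\ge x\}$. Then use $t_ie_i^2\le\frac{ut_i}{u-t_i}g_i^2+u(e_i-g_i)^2$. ∎

Rotate so that $W=[I_r\ 0]$, and stack the inputs as $[Z\ \ \Xi]$, where $\Xi$ has $p=d-r$ columns. Let $\mathbb T=\bigoplus_jT_j$ and $\nu=\|\mathbb T\|_F$. The matrix $\Xi$ is independent of $(Z,\mathbb T)$. By Lemma A.2 and Chebyshev's inequality, $\nu^2/k\to E_0\|T\|_F^2$. Hence
$$\nu\sqrt d\asymp dr,\qquad\|\mathbb T\|\sqrt d/\nu\to0.\tag{B.1}$$
We apply Lemma B.1 to $M=(\hat M_T-(\operatorname{tr}\mathbb T)I)/(\nu\sqrt d)$.

**The block $A$.** For $e\in\{1,2\}$, put $Y_j=Z_j^\top T_j^eZ_j-(\operatorname{tr}T_j^e)I_r$. The law of $(Z_j,y_j)$ is invariant under rotations of $\mathbb R^r$, so $EY_j=E\langle T_1^e,\Delta\rangle I_r$.

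For unit $w$, we have $|w^\top Y_jw|\le\|T_j\|_F^e(\|Z_jw\|^2+N)$. The truncation, Lemma A.2 and Cauchy–Schwarz give $E|w^\top Y_jw|^l\le C^l\,l!\,r^{l-2}$ for $l\ge2$. Bernstein's inequality over a net of size $9^r$ yields
$$\Big\|\sum_j(Y_j-EY_j)\Big\|=O_P(\sqrt{kr}+r^2)=o_P(dr).$$
Use Lemma A.2 for $e=1$, and $E\langle T_1^2,\Delta\rangle=O(r^{-1/2})$ for $e=2$. We obtain
$$\|A-\vartheta I\|\to0,\qquad\|Z^\top\mathbb T^2Z/\nu^2-I\|\to0,\qquad\vartheta=\frac{\sqrt\alpha\,E_0\langle T,\Gamma\rangle}{(E_0\|T\|_F^2)^{1/2}}.\tag{B.2}$$

**The block $B$.** Condition on $(Z,\mathbb T)$ and take $u=\nu/\sqrt d$ in Lemma B.2. By (B.1), the variable on its right side has mean $\operatorname{tr}\mathbb T+(2+o(1))\nu\sqrt d$ and standard deviation $O(\nu)$. So $\lambda_{\max}(B)\le2+o_P(1)$.

Wick's formula writes $E\operatorname{tr}(\Xi^\top\mathbb T\Xi)^l$ as a sum of terms $p^a\prod_{i\le b}\operatorname{tr}\mathbb T^{l_i}$, with $\sum l_i=l$ and $a+b\le l+1$. The terms with equality correspond to noncrossing partitions. Subtracting $(\operatorname{tr}\mathbb T)I$ deletes the terms in which some $l_i=1$. Each remaining term contributes to $E\operatorname{tr}B^l/p$ at most
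$$p^{a+b-l-1}\prod_i(\|\mathbb T\|\sqrt d/\nu)^{l_i-2}$$
in absolute value. Only noncrossing pairings survive, and each contributes $1+o(1)$. The expected spectral law of $B$ therefore tends to the semicircle law.

Changing one column of $\Xi$ changes $B$ by rank at most two, so McDiarmid's inequality gives convergence in probability. For $\lambda>2$, it follows that
$$\tfrac1p\operatorname{tr}(\lambda-B)^{-1}\to\zeta(\lambda)=\tfrac12\big(\lambda-\sqrt{\lambda^2-4}\big).$$

**The block $C=\Xi^\top\mathbb TZ/(\nu\sqrt d)$.** Let $\Pi$ project onto the column span of $\mathbb TZ$. Form $B'$ from $B$ by replacing $\Pi\Xi$ with an independent copy. Then $B'$ has the law of $B$ and is conditionally independent of $C$.

Both $\Pi$ and $\Pi\mathbb T$ have rank at most $r$. Hence $\|\Pi\Xi\|=O_P(\sqrt d)$ and $\|\Pi\mathbb T\Xi\|=O_P(\|\mathbb T\|\sqrt d)$, which gives $\|B-B'\|=O_P(\|\mathbb T\|\sqrt d/\nu)\to0$.

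By (B.2), the rows of $\sqrt d\,C$ are i.i.d. centered Gaussians with covariance $I+o(1)$. Since $r=o(d)$, Bernstein's inequality over a net gives $\|C^\top(\lambda-B')^{-1}C-\zeta(\lambda)I\|\to0$. Thus $\psi=\vartheta+\zeta$.

**Conclusion.** If $\vartheta>1$, then $\lambda_*=\vartheta+1/\vartheta$ and $\psi'(\lambda_*)=-1/(\vartheta^2-1)$. Lemma B.1 gives $\rho\to1-\vartheta^{-2}=q(\alpha\mathcal J_T)$.

If $\vartheta\le1$, let $\hat P^{(t)}$ be the top rank-$r$ eigenprojector of $M+tP$, for $t\ge0$. Adding the optimality inequalities for $\hat P^{(0)}$ and $\hat P^{(t)}$ shows that $\rho(\hat P^{(0)})\le\rho(\hat P^{(t)})$. When $\vartheta+t>1$, the right side tends to $1-(\vartheta+t)^{-2}$. Letting $\vartheta+t\downarrow1$ gives $\rho\to0$. ∎

### C. Proof of Theorem 3.2

We prove a stronger statement, which Appendix E also uses. The idea is that an accurate estimate limits how much each later task can reveal about $W$. An estimator above the curve would make the total information too small to explain the accuracy that Theorem 3.1 reaches later.

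**Proposition C.1.** Theorem 3.2 remains true if $\hat P$ may also use side information $\mathcal A$ with $\mathrm{MI}(W;\mathcal A\mid D_k)=o(rd)$.

*Proof.* Extend the data by further tasks, independent of $(D_k,\mathcal A)$ given $W$. Put $s=\alpha\mathcal J$ and $k(t)=\lfloor t\,dr^2/\mathcal J\rfloor$.

**Step 1: a lower bound on the total information.** We claim that for $S>1$,
$$\liminf\ \mathrm{MI}(W;D_{k(S)})/(rd)\ge\tfrac12\log S.\tag{C.1}$$

For a fixed rank-$r$ projector $P'$, the determinant $\det(I-WP'W^\top)$ is Wilks' statistic. It is distributed as a product of independent $\mathrm{Beta}(\frac{d-r-i+1}2,\frac r2)$ variables, $i\le r$ [22]. A $\mathrm{Beta}(a,b)$ variable has moment of order $-\tau$ equal to $\mathrm B(a-\tau,b)/\mathrm B(a,b)$. For $\tau=(1-\epsilon)d/2$, each of these $r$ moments is $e^{O_\epsilon(r)}$.

By the AM–GM inequality, the determinant is at most $(1-\rho(P'))^r$. Markov's inequality then gives
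$$\Pr(\rho(P')\ge x)\le(1-x)^{(1-\epsilon)rd/2}\,e^{O_\epsilon(r^2)}.$$
On the other hand, by Theorem 3.1, $\hat P_\Gamma$ computed from $D_{k(S)}$ has $\rho\ge x$ with probability tending to one for each $x<1-1/S$. Data processing to this event gives
$$\mathrm{MI}(W;D_{k(S)})\ge(1-\epsilon-o(1))\tfrac{rd}2\log\tfrac1{1-x}.$$
Letting $\epsilon\downarrow0$ and $x\uparrow1-1/S$ proves (C.1).

**Step 2: reduction to rank $r$.** Suppose the proposition fails. Then for some $\epsilon>0$, the event $\mathcal E=\{\rho(\hat P)\ge q(s)+2\epsilon\}$ has probability at least some $\pi_0>0$ along a subsequence. By enlarging $\hat P$ if needed, assume that its rank is $R\ge r$.

An $r$-dimensional subspace of the range of $\hat P$ that contains the columns of $\hat PW^\top$ has the same correlation as $\hat P$. The rank-$r$ projectors inside this range have an $\epsilon$-net in operator norm of size $(C/\epsilon)^{rR}$. On $\mathcal E$, let $\iota\ge1$ index a net point with correlation at least $q(s)+\epsilon$. Otherwise set $\iota=0$. The entropy of $\iota$ is $O_\epsilon(rR)$, so $\mathrm{MI}(W;\mathcal A,\iota\mid D_k)=o(rd)$.

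**Step 3: an upper bound on the total information.** Let $\mathcal F_j=D_j$ for $j<k$, and $\mathcal F_j=(D_j,\mathcal A,\iota)$ for $j\ge k$. Define
$$e(t)=\frac{4r}{\mathcal J}\,\mathrm{MI}\big(W;\text{task }k(t)+1\mid\mathcal F_{k(t)}\big).$$
For $S>s$, the chain rule gives
$$\mathrm{MI}(W;D_{k(S)})\le\frac{rd}4\int_0^Se(t)\,dt+o(rd).$$
We apply Lemma A.1 in three ways.

1. Taking $a=0$ gives $e(t)\le1+o(1)$, uniformly in $t$.
2. Taking $\hat P_\Gamma$ from $D_{k(t)}$ and $a=q(t)$ gives $\limsup e(t)\le1-q(t)^2$.
3. For $t>s$, take the net point and $a=q(s)+\epsilon$ when $\iota\ne0$. When $\iota=0$, take $\hat P_\Gamma$ from $D_k$ and $a=q(s)$. This gives $\limsup e(t)\le1-q(s)^2-\pi_0\epsilon^2$.

Since $q$ is continuous, the third bound is strictly smaller than the second on an interval just to the right of $s$. This saves an area $b>0$ that does not depend on $S$. Moreover,
$$\int_0^S(1-q(t)^2)\,dt=2\log S+1/S .$$
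For large $S$, the reverse Fatou lemma now yields
$$\limsup\ \mathrm{MI}(W;D_{k(S)})/(rd)\le\tfrac12\log S+\tfrac14(1/S-b).$$
This contradicts (C.1) once $S>1/b$. ∎

### D. Proof of Theorem 3.3

**Part (a).** Write $\xi=\varsigma g$, with $g$ standard Gaussian and $\varsigma$ independent of it. Put $\omega=(1+\varsigma^2)^{-1/2}$ and $\phi(h)=E\operatorname{sign}(h+\xi)$. Then $c=\sqrt{2/\pi}\,E\omega$. For standard Gaussians $h,h'$ with correlation $t$,
$$a(t):=E\phi(h)\phi(h')=\tfrac2\pi E\arcsin(\omega\omega't),$$
where $\omega'$ is an independent copy of $\omega$. The function $a$ is odd. For $t\in[0,1)$ and $|b|\le1$, convexity of $\arcsin$ on $[0,1]$ gives
$$|a(tb)|\le|b|\,a(t),\qquad a(t)^2\le c^4\arcsin^2t\le-c^4\log(1-t^2).\tag{D.1}$$
The last step is the inequality $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$.

Let $Q$ be the law of the data with fair coin labels. Given $(W,\theta)$, the likelihood ratio is $\mathcal L=\prod_{i,j}(1+\bar y_{ij}\phi(\theta_j^\top Wx_{ij}))$. For an independent copy $(W',\theta')$ and $O=WW'^\top$,
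$$E_Q\mathcal L\mathcal L'=\prod_j\big(1+a(\theta_j^\top O\theta_j')\big)^N .$$

We average over $\theta'_j$ only. Put $t_j=\|O^\top\theta_j\|$. A coordinate of a uniform unit vector is symmetric, with $2l$-th moment at most $(2l-1)!!/r^l$. By (D.1), the average of the $j$-th factor is therefore at most
$$\sum_l\binom N{2l}(2l-1)!!\Big(\frac{a(t_j)^2}r\Big)^l\le\exp\Big(\binom N2\frac{a(t_j)^2}r\Big).$$
Here we used that $N$ points have at most $\binom N2^l/l!$ matchings of size $l$. By (D.1) and Jensen's inequality, $a(t_j)^2\le-c^4\,\theta_j^\top\log(I-OO^\top)\theta_j$.

Choose $\delta>0$ and $s'$ with $(1+\delta)s<s'<1$. The event $\mathcal E=\{\|\sum_j\theta_j\theta_j^\top\|\le(1+\delta)k/r\}$ has probability tending to one. On it, the product of the averages is at most $\det(I-OO^\top)^{-s'd/2}$ for large $d$. By Cauchy–Schwarz,
$$E[\mathbf 1_{\mathcal E}\operatorname{tr}(P\hat P)]=E_Q\big\langle\hat P,E_{W,\theta}[\mathbf 1_{\mathcal E}\mathcal LP]\big\rangle\le\sqrt r\,\Big(E\big[\|O\|_F^2\det(I-OO^\top)^{-s'd/2}\big]\Big)^{1/2}.$$
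The density of $O$ is proportional to $\det(I-OO^\top)^{(d-2r-1)/2}$, with normalizing factor of order $d^{r^2/2}$ [23]. Since $\det(I-OO^\top)\le e^{-\|O\|_F^2}$, a Gaussian integral bounds the last expectation by $C/d$. This proves (a).

**Part (b).** Multiply each input by its label. Then rotate the $N$ rows of each task by an orthogonal matrix whose first row is $\mathbf 1^\top/\sqrt N$. This produces $p_lk$ rows of type $l\in\{1,2\}$, where $(p_1,p_2)=(1,N-1)$. Stack them as $[Z\ \ \Xi]$, so that $\Xi$ is standard Gaussian and independent of $Z$.

Given $\theta$, each vector $\bar yWx$ has mean $c\theta$ and second moment $I_r$. So the rows $Z_l$ of type $l$ satisfy
$$Z_l^\top Z_l/k\to p_l(1+\beta_l)I_r,\qquad(\beta_1,\beta_2)=((N-1)\eta,-\eta).$$
Up to a positive factor, $T$ gives these rows the weights $t_l=\beta_l/(s+\beta_l)$. Let $\mathbb T$ be the diagonal matrix of weights, $B=\Xi^\top\mathbb T\Xi/k$ and $\gamma=\lim d/k$. Direct calculation gives
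$$\textstyle\sum p_l\beta_l=0,\qquad\sum p_l\beta_l^2=\gamma s,\qquad\sum p_l\beta_l^3=\gamma s(N-2)\eta.\tag{D.2}$$

For $u>t_1$, put $\Lambda(u)=u\big(\gamma+\sum_lp_l\frac{t_l}{u-t_l}\big)$, which is convex. Since $t_l/(1-t_l)=\beta_l/s$, (D.2) gives $\Lambda(1)=\gamma$ and $\Lambda'(1)=\gamma(1-1/s)>0$. Fix $u_0\in(t_1,1)$ with $\Lambda'(u_0)>0$. Lemma B.2 gives $\lambda_{\max}(B)\le\Lambda(u_0)+o_P(1)$. For $\lambda=\Lambda(u)$ with $u>u_0$, the Marchenko–Pastur law with signed weights [24, 25] states that $\frac1k\operatorname{tr}(\lambda-B)^{-1}\to1/u$.

Let $K=\Xi(\lambda-B)^{-1}\Xi^\top/k$, so that $\|K\|=O_P(1)$. By the Sherman–Morrison formula, a diagonal entry of type $l$ tends to $1/(u-t_l)$. The law of $K$ is invariant under rotations within each type. Hence $w^\top Kw\to1/(u-t_l)$ for every deterministic unit vector $w$ of type $l$. Likewise $w^\top Kw'\to0$ for unit vectors of different types, because $w$ may be replaced by a uniformly random unit vector of its type. By polarization,
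$$\Psi(\lambda)=\tfrac1kZ^\top(\mathbb T+\mathbb TK\mathbb T)Z\to\psi(\lambda)I_r,\qquad\psi(\Lambda(u))=\sum_lp_l(1+\beta_l)\frac{ut_l}{u-t_l}.$$
At $u=1$, (D.2) gives $\psi(\gamma)=\gamma$ and $\psi'(\gamma)=-(1+(N-2)\eta)/(s-1)$. Lemma B.1 completes the proof. ∎

### E. Proof of Theorem 3.4

For the new task, put $V=(\Theta\Theta^\top)^{-1/2}\Theta W$, which has orthonormal rows. Since $E\|V-\Theta W\|_F^2\to0$ and $F$ is Lipschitz, we may replace $f^*(x)$ by $F(Vx)$ in the risk.

**Part (a).** Write $q=q(\alpha\mathcal J)$. Give the learner $F$ as well, and call all its data $\mathcal D$.

**Step 1.** We claim that any projector $\Pi$ of bounded rank, computed from $\mathcal D$ and an independent seed, satisfies
$$\|V\Pi\|^2\le q+o_P(1).\tag{E.1}$$
By a net in $\mathbb R^m$, it suffices to treat $\theta=\Theta^\top w\sim\mathcal N(0,I/r)$ for one fixed unit vector $w$. Let $\chi=\mathbf 1\{\|\Pi W^\top\theta\|^2\ge q+\epsilon\}$. We must show that $E\chi\to0$.

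Repeat the procedure on $J$ independent new tasks with the same $(W,D_k)$. Let $J/r\to\infty$ so slowly that $J=o(d)$ and $Jn=o(rd)$. Let $\mathcal A$ collect their samples, heads and seeds. Comparing with labels that are pure noise or fair coins gives $\mathrm{MI}(W;\mathcal A\mid D_k)\le CJn=o(rd)$.

Let $\hat P$ project onto the sum of the $J$ resulting subspaces. Its rank is $o(d)$, so Proposition C.1 gives $\rho(\hat P)\le q+o_P(1)$. Put $\Sigma=\frac1J\sum_i\chi_i(\theta_i\theta_i^\top-I/r)$. Then
$$\big(q+\epsilon-\rho(\hat P)\big)\frac1J\sum_i\chi_i\le\langle W\hat PW^\top,\Sigma\rangle\le\sqrt r\,\|\Sigma\|_F.$$

Given $(W,D_k)$, the summands of $\Sigma$ are i.i.d. Their mean has Frobenius norm at most $\sqrt2/r$, because $\operatorname{Var}(\theta^\top A\theta)=2\|A\|_F^2/r^2$ for symmetric $A$. The mean square fluctuation of $\Sigma$ is at most $2/J$. So the right side tends to zero. Hence $\frac1J\sum_i\chi_i\to0$ and $E\chi\to0$, which proves (E.1).

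**Step 2.** Let $V_1,V_2,\dots$ be independent draws from the posterior of $V$ given $\mathcal D$. Let $\Pi_l$ project onto the span of the rows of $V_1,\dots,V_l$. Then
$$\sum_{l<K}\|V(I-\Pi_l)V_{l+1}^\top\|_F^2\le\sum_{l<K}\|V(\Pi_{l+1}-\Pi_l)\|_F^2\le m,$$
so some term on the left has expectation at most $m/K$. For each $l<K$, (E.1) and exchangeability give
$$\|V\Pi_lV_{l+1}^\top\|\le\|V\Pi_l\|\,\|V_{l+1}\Pi_l\|\le q+o_P(1).$$
Since $K$ is arbitrary, $\|VV_1^\top\|\le q+o_P(1)$.

**Step 3.** The posterior mean minimizes the risk, and its risk is $\kappa(1)-E[F(Vx)F(V_1x)]$. Let $F_l$ be the degree-$l$ Hermite component of $F$, so that $\kappa(t)=E\sum_l\|F_l\|_{L^2}^2t^l$. Since $\sum_ll\|F_l\|_{L^2}^2\le\mathrm{Lip}(F)^2$,
$$E[F(Vx)F(V_1x)]\le E\sum_l\|F_l\|_{L^2}^2\|VV_1^\top\|^l\le\kappa(q)+E\big[\mathrm{Lip}(F)^2(\|VV_1^\top\|-q)_+\big].$$
The last term vanishes by Step 2 and uniform integrability. This proves (a).

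**Part (b).** Now write $q=q(\alpha\mathcal J_T)$, $z=\hat U^\top x$ and $B=V\hat U$. The layer $\Theta$ is independent of $\hat U$, so Theorem 3.1 gives $BB^\top\to qI_m$. Given $z$, the vector $Vx$ has law $\mathcal N(Bz,I-BB^\top)$. The best function of $z$ is therefore within $o(1)$ in mean square of $\tilde F(Bz)$, where $\tilde F(h)=E_gF(h+\sqrt{1-q}\,g)$. Its risk tends to $\kappa(1)-\kappa(q)$.

It remains to learn this function. Take a sequence of bounded Lipschitz functions on $\mathbb R^m$, starting with $0$, that is dense among Lipschitz functions in the norm $\sup_h|\cdot|/(1+\|h\|^2)$. By dominated convergence, the best of finitely many of them approximates $\tilde F$ to mean square error $\epsilon$.

Compose these functions with a sufficiently fine net of $\{B\in\mathbb R^{m\times r}:\|B\|\le1\}$. The resulting class is uniformly bounded, has $e^{O_\epsilon(r)}$ members, and approximates $\tilde F(Bz)$ to mean square error $O(\epsilon)$. Given the task, the labels are sub-Gaussian with a parameter of bounded expectation. By the maximal inequality for finite classes, least squares adds expected risk $O_\epsilon(\sqrt{r/n})$. Letting $\epsilon\to0$ slowly completes the proof. ∎
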